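# Angular analysis of spectral cones through linear sections: the optimal dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem and Seeger showed that the maximal angle and the critical angles of a spectral cone of symmetric matrices of order $n$ can be read from its section by the diagonal matrices. We determine how much smaller the sectioning subspace can be, if it must serve all spectral cones at once. Let $n\ge2$, $0<\varepsilon\le 1/2$ and $k=\lceil\varepsilon^{-1/2}\rceil$. The least dimension that preserves maximal angles with relative error $\varepsilon$ is, up to absolute constant factors, $\log\binom{n+k}{k}/\log k$. For $n\ge4$ and small $\varepsilon$, estimating the maximal angle with additive error $\varepsilon$ takes $\binom{n+k}{k}^{\Theta(1)}$ projections onto the cone. Critical angles and Nash angles allow no such saving: for $n\ge3$, no subspace of dimension less than $n$ determines them to within a certain absolute constant.

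**Mathematical subject classification:** 52A40, 90C26, 41A46.

**Key words:** spectral cones, maximal angle, critical angle, Nash angular equilibria, majorization, metric entropy.

## 1 Introduction

Let $\mathbb S_n$ be the space of real symmetric matrices of order $n\ge 2$, with the trace inner product. The vector $\lambda(A)$ lists the eigenvalues of $A$ in nonincreasing order. Logarithms are in base 2, and $c,C$ are positive absolute constants that may change from line to line.

A *spectral cone* is a closed convex cone $\mathcal M\subset\mathbb S_n$, other than $\{0\}$ and $\mathbb S_n$, that is invariant under orthogonal conjugation. These are the sets $\lambda^{-1}(K)$, where $K$ is a nontrivial permutation invariant closed convex cone in $\mathbb R^n$ [8, Lemma 2].

**Definition 1.** Let $u,v$ be unit vectors in a closed convex cone $K$ with positive dual cone $K^+$.

i) The *maximal angle* $\theta_{\max}(K)$ is the largest angle formed by such a pair. We set $\theta_{\max}(\{0\})=0$.

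ii) The pair and its angle are *critical* if $v-\langle u,v\rangle u$ and $u-\langle u,v\rangle v$ lie in $K^+$. The set of critical angles other than $0$ and $\pi$ is denoted by $\Omega(K)$.

iii) The angle is a *Nash angle* if it cannot be increased by moving only one of $u,v$ within $K$. Nash angles are critical.

Iusem and Seeger [8, Theorems 4 and 5] proved that
$$\theta_{\max}(\mathcal M)=\theta_{\max}(K),\qquad \Omega(\mathcal M)=\Omega(K)\qquad\text{for }\mathcal M=\lambda^{-1}(K).\tag{1}$$
Since $K$ is the section of $\mathcal M$ by the diagonal matrices, one subspace of dimension $n$ carries the angles of all spectral cones. We ask whether a smaller one would do.

**Definition 2.** A linear subspace $L\subset\mathbb S_n$ is *$\varepsilon$-faithful* if
$$\theta_{\max}(\mathcal M\cap L)\ge(1-\varepsilon)\,\theta_{\max}(\mathcal M)$$
for every spectral cone $\mathcal M$. The least dimension of such a subspace is $d(n,\varepsilon)$.

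The matrices in $L$ are not required to commute.

The commutation principle behind (1) has been extended to Euclidean Jordan algebras [11], and critical angles to pairs of cones [13]. We know of no earlier study of sections of dimension below $n$. The closest results concern symmetric norms. Chakrabarty and Swamy [5] approximate ordered norms using $O(\varepsilon^{-1}\log n)$ fixed breakpoints. Andoni et al. [1] use nets of $n^{O(\varepsilon^{-1}\log(1/\varepsilon))}$ sorted vectors, and entropy bounds for monotone vectors are used in statistics [6]. Gunes and Naor [7] approximate the diameter of the unit ball of a symmetric norm in oracle polynomial time.

These works suggest that dimension $O(\log n)$ should suffice at fixed accuracy. Section 2 finds the order of $d(n,\varepsilon)$ jointly in $n\geq2$ and $0<\varepsilon\le1/2$. Two special cases are
$$d(n,\varepsilon)\asymp\frac{\log n}{\sqrt\varepsilon\,\log(1/\varepsilon)}\quad\text{if } n\ge1/\varepsilon,\qquad\qquad d(n,n^{-2})\asymp\frac n{\log n}.$$
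The logarithms in the denominators deserve attention. At accuracy $n^{-2}$, for instance, merging eigenvalues into groups of equal ones requires dimension at least $n/\sqrt5$. Our subspace instead lets distant portions of the spectrum share a common shape. Sharing repeated patterns to save a logarithm goes back to Lupanov's circuit synthesis [9], and was used by Yarotsky [14] for neural networks. Here the sharing must take place in one fixed linear space, and the approximating vectors must stay inside the cone.

Section 2 also determines, for $n\geq4$ and small $\varepsilon$, the number of projections needed to estimate $\theta_{\max}(\mathcal M)$, up to a constant factor in the exponent. Section 3 shows that, for $n\ge3$, not a single dimension can be saved in the second formula of (1), even if a small fixed error is tolerated.

## 2 Maximal angle of a section

Write
$$h(n,k)=\log\binom{n+k}{k}=\sum_{i=1}^n\log\Big(1+\frac ki\Big).$$
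This function is symmetric and increasing in both variables. For positive integers $a$ it satisfies
$$h(n,ak)\le a\,h(n,k),\qquad h(n,k)\le k\log\big(3(1+n/k)\big).\tag{2}$$

**Theorem 1.** *Let $n\ge2$, $0<\varepsilon\le1/2$ and $k=\lceil\varepsilon^{-1/2}\rceil$. Then*
$$c\,\frac{h(n,k)}{\log k}\le d(n,\varepsilon)\le C\,\frac{h(n,k)}{\log k}.$$
*The upper bound is achieved by a space of diagonal matrices. Moreover, $d(n,0)=n$.*

The proof occupies the next two subsections. Let $\mathcal D_r$ be the cone of nonincreasing vectors in $\mathbb R^r$, and $H_r$ the space of vectors with zero sum. Put $e=(1,\dots,1)/\sqrt n$ and $S_i(x)=x_1+\dots+x_i$, with $S_0=0$. For $x\in\mathcal D_r$, let $\operatorname{osc}x=x_1-x_r$. Summation by parts shows that, for $a,b\in\mathbb R^r$ with equal sums,
$$S_i(a)\le S_i(b)\ \text{ for all } i\quad\Longrightarrow\quad\langle a,z\rangle\le\langle b,z\rangle\ \text{ for all } z\in\mathcal D_r.\tag{3}$$

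For $z,x\in\mathcal D_r$, the majorization $z\prec x$ means that $S_i(z)\le S_i(x)$ for all $i$, with equality at $i=r$. By Rado's theorem [10], this holds exactly when $z$ is a convex combination of permutations of $x$.

We also use the Hoffman–Wielandt inequality $\|\lambda(A)-\lambda(B)\|\le\|A-B\|$. For a subspace $L$, let $\Lambda(L)$ be the set of all permutations of the vectors $\lambda(A)$, $A\in L$. It is a closed cone, in general not convex. Since $\lambda$ is Lipschitz,
$$\dim L<n\quad\Longrightarrow\quad\Lambda(L)\text{ has Lebesgue measure zero in }\mathbb R^n.\tag{4}$$

### 2.1 Construction of a faithful subspace

Call $(x',y')\in\mathcal D_r^2$ a *contraction* of $(x,y)\in\mathcal D_r^2$ if
$$x'\prec x,\qquad y'\prec y,\qquad\|x'-y'\|\le\|x-y\|.$$
Its *loss* at $i$ is $S_i(x+y)-S_i(x'+y')$. Adding one constant vector to $x,x'$ and another to $y,y'$ affects neither the property nor the loss.

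Contractions can be glued. Suppose that the indices are divided into intervals and that $(x,y)$ is replaced by a contraction on each interval. On each interval the new entries stay between the old extreme entries, so the concatenated vectors are nonincreasing. They form a contraction of $(x,y)$, whose loss at an index is the loss within the interval containing it.

**Lemma 1.** *Let $u=\alpha e+x$ and $v=\beta e-y$ be unit vectors at angle $\theta$, with $x,y\in\mathcal D_n\cap H_n$. Let $(x',y')$ be a contraction of $(x,y)$ with loss at most $\delta S_i(x+y)$ at every $i$, where $0\le\delta\le1/8$. Then $u'=\alpha e+x'$ and $v'=\beta e-y'$ are nonzero, and their angle $\theta'$ is at least $(1-3\delta)\theta$.*

**Proof.** Put $w=x+y$, $w'=x'+y'$ and $D=\|u-v\|=2\sin(\theta/2)$, so that $D^2=(\alpha-\beta)^2+\|w\|^2$. By (3),
$$\|w'\|^2\ge(1-\delta)\langle w,w'\rangle\ge(1-\delta)^2\|w\|^2.$$
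Hence $\|u'-v'\|\ge(1-\delta)D$. Let $a=\|u'\|$ and $b=\|v'\|$. Since $0\le S_i(x-x')\le\delta S_i(w)$, relation (3) also gives
$$0\le1-a^2=\langle x-x',x+x'\rangle\le\delta\langle w,x+x'\rangle\le2\delta D\le 1/2.$$
The same holds for $b$. Thus $a,b>0$ and $|a-b|\le2\delta D$. It follows that
$$4ab\sin^2(\theta'/2)=\|u'-v'\|^2-(a-b)^2\ge(1-3\delta)\,4\sin^2(\theta/2),$$
$$4ab\cos^2(\theta'/2)=\|u'+v'\|^2-(a-b)^2\le\|u+v\|^2=4\cos^2(\theta/2).$$
If $\theta=\pi$, then $\theta'=\pi$. Otherwise $\tan(\theta'/2)\ge(1-3\delta)\tan(\theta/2)$, and we conclude by concavity of the arctangent. □

The next lemma provides a short list of shapes. Its length is measured by
$$E(r,b)=r\log(1+b/r).$$
This function is increasing in $r$ and homogeneous of degree one, and $\min\{r,b\}\le E(r,b)\le2b$.

We need two classical results.

- Bronshtein's theorem [4]: for $b\ge1$, the concave 1-Lipschitz functions $[0,1]\to[-1,1]$ can be covered by at most $2^{Cb}$ sets of uniform diameter at most $b^{-2}$.
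- The isotonic regression formula [12, Section 1.2]: if $P$ is the metric projection onto $\mathcal D_r$, then $i\mapsto S_i(Pz)$ is the least concave majorant of $i\mapsto S_i(z)$ on $\{0,\dots,r\}$.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $r,b\geq 1$ be powers of two and $\tau>0$. Let $W_r\subset\mathbb R^r$ consist of the vectors that are constant on each of $\min\{r,b^2\}$ consecutive intervals of equal length. There is a list of at most $2^{C_0E(r,b)}$ pairs in $W_r^2$ that contains a contraction, with loss at most $6\tau/b^2$, of every pair $x,y\in\mathcal D_r\cap H_r$ with $r\operatorname{osc}(x+y)\le\tau$.*

**Proof.** The case $r=1$ is trivial. Put $\eta=\tau/b^2$. Both $x$ and $y$ belong to the compact set
$$X=\{z\in\mathcal D_r\cap H_r: r\operatorname{osc}z\le\tau\},$$
whose elements have entries in $[-\tau/r,\tau/r]$. We first cover $X$ by at most $2^{CE(r,b)}$ subsets on each of which every $S_i$ varies by at most $\eta$.

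If $r\ge b$, apply Bronshtein's theorem to the piecewise linear functions taking the value $S_i(z)/\tau$ at $i/r$.

If $r<b$, classify $z$ by the integers $\lfloor z_i/\eta\rfloor$ and $\lfloor S_i(z)/\eta\rfloor$. The first sequence is monotone and ranges over at most $2b^2/r+2$ values, so there are at most $(12b^2/r^2)^r$ choices for it. Given the first sequence, each increment of the second has two possible values. The total is at most $(24b^2/r^2)^r\le2^{7E(r,b)}$.

Replace the subsets by their closures. In each product of two of them, choose $(x^*,y^*)$ minimizing $\|x^*-y^*\|$. Put $(Rx^*,Ry^*)$ on the list, where
$$Rz=P_{W_r}P\big(z-\eta(1,0,\dots,0,-1)\big)$$
and $P_{W_r}$ is the orthogonal projection onto $W_r$. Let $(x,y)$ belong to the same product. Since $R$ is nonexpansive,
$$\|Rx^*-Ry^*\|\le\|x^*-y^*\|\le\|x-y\|.$$

For $0<i<r$ we have $S_i(x)-2\eta\le S_i(x^*)-\eta\le S_i(x)$, and $S_i(x)$ is concave in $i$. Hence $\hat x=P(x^*-\eta(1,0,\dots,0,-1))$ satisfies $\hat x\prec x$ and $S_i(\hat x)\ge S_i(x)-2\eta$.

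If $r\le b^2$, then $P_{W_r}$ is the identity. Otherwise it replaces the partial sums of $\hat x$ by their linear interpolant with mesh $r/b^2$. This keeps them concave and lowers them by at most $(r/b^2)\operatorname{osc}\hat x\le\eta$. Thus $Rx^*\prec x$ and $S_i(Rx^*)\ge S_i(x)-3\eta$. The same argument applies to $y$. □

We now turn the list into a linear space.

**Lemma 3.** *There is an absolute constant $\kappa_0$ with the following property. For all powers of two $N\ge1$ and $\kappa\ge\kappa_0$, there is a subspace $V\subset\mathbb R^N$ containing the constant vectors such that:*

(a) *$\dim V\le C\,E(N,\kappa)/\log\kappa$;*

(b) *every $(x,y)\in\mathcal D_N^2$ has a contraction $(x',y')$, with loss at most $24N\kappa^{-2}\operatorname{osc}(x+y)$, such that $\Pi x',\Pi y'\in V$ for some permutation matrix $\Pi$.*

**Proof.** We proceed in four steps.

*Step 1: Parameters.* Put $E=E(N,\kappa)$ and $C_1=C_0+5$. Note that $\log\kappa\le E\le2\kappa$. Let $m$ be the least power of two with $m\ge4C_1E/\log\kappa$. If $\kappa_0$ is large enough, then
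$$m\le8C_1E/\log\kappa\le\kappa.$$
If $m>N$, take $V=\mathbb R^N$. Assume from now on that $m\le N$. Then $\log(1+\kappa/N)\le E/m\le\frac14\log\kappa$, so $N\geq\kappa^{3/4}$ and $E\ge\kappa^{3/4}$. Set
$$\ell=N/m,\qquad b=\kappa/m,\qquad p=\min\{\ell,b^2\},\qquad T=\lfloor2^{C_0E/m}\rfloor.$$
Since $E/m=E(\ell,b)\ge\min\{\ell,b\}\geq1$, we have $p\le(E/m)^2$. Therefore
$$p^2(T+1)\le2^{C_1E/m}\le\kappa^{1/4}.\tag{5}$$

*Step 2: Cutting into blocks.* We use an adaptive subdivision in the manner of Birman and Solomyak [2], but with a prescribed number of pieces of each length. Put $w=x+y$. If $\operatorname{osc}w=0$, then $x$ and $y$ are constant and need no modification. Otherwise scale so that $N\operatorname{osc}w=1$.

Start with $m$ intervals of length $\ell$. At stage $j\ge0$ there are $m_j=m2^{-j}$ intervals of length $\ell2^{-j}$. If $m_j\le2$ or the length is 1, declare all of them *blocks* and stop. Otherwise, halve the $m_j/4$ intervals on which $w$ oscillates most and pass the halves to the next stage. Declare the other intervals blocks.

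On a block $J$ of stage $j$, the oscillation of $w$ is at most $4\operatorname{osc}w/m_j$. Hence
$$|J|\operatorname{osc}(w|_J)\le\tau:=4/m^2.$$
The number $\nu_r$ of blocks of length $r$ does not depend on $w$. There are at most $2m$ blocks, of at most $1+\log m$ different lengths.

On each block, subtract the means of $x$ and $y$, apply Lemma 2, and add the means back. Gluing gives a contraction $(x',y')$ with loss at most $6\tau/b^2=24/\kappa^2$. For each length, the list used has at most $T$ entries.

*Step 3: The subspace.* Fix a partition of $\{1,\dots,N\}$ into intervals, called *slots*, with $\nu_r$ slots of length $r$. Among the slots of length $r$, form
$$q_r=\max\{0,\lfloor\nu_r/p\rfloor-T\}$$
groups of $p$ slots. Fewer than $p(T+1)$ slots remain, and each forms a group by itself.

Let $V$ consist of the vectors whose restriction to each slot $J$ has the form
$$t_J(1,\dots,1)+z_G,\qquad t_J\in\mathbb R,\quad z_G\in W_{|J|},$$
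where $z_G$ depends only on the group $G$ containing $J$. This space is independent of $(x,y)$. By (5) and $\dim W_r\le p$,
$$\dim V\le\sum_r\big(\nu_r+pq_r+p^2(T+1)\big)\le4m+(1+\log\kappa)\kappa^{1/4}.$$
This gives (a), because $E\ge\kappa^{3/4}$.

*Step 4: The permutation.* Bundle together, $p$ at a time, blocks of length $r$ that received the same entry of the list. Fewer than $p$ blocks are left over for each entry, so at least $q_r$ bundles arise. Move $q_r$ bundles onto the groups of $p$ slots, and move the other blocks onto the single slots. This permutation carries both $x'$ and $y'$ into $V$. □

**Proof of the upper bound in Theorem 1.** Write $n=2(2^s-1)+r$ with $0\le r<2^{s+1}$. Divide $\{1,\dots,n\}$ into consecutive intervals whose lengths are $1,2,\dots,2^{s-1}$, then the terms of the binary expansion of $r$, and then $2^{s-1},\dots,2,1$. Each length occurs at most three times. An interval of length $N$ has at least $N-1$ indices on either side.

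Let $\kappa$ be the least power of two with $\kappa\ge\max\{17k,\kappa_0\}$. Let $V$ be the direct sum, over these intervals, of the spaces given by Lemma 3. Since
$$E(N,\kappa)\le2\sum_{N/2<i\le N}\log(1+\kappa/i),$$
we obtain from (2) that $\dim V\le Ch(n,\kappa)/\log\kappa\le Ch(n,k)/\log k$.

Take a spectral cone $\lambda^{-1}(K)$, and unit vectors $u,v\in K$ achieving $\theta_{\max}(K)$. By the rearrangement inequality, we may assume that $u=\alpha e+x$ and $v=\beta e-y$ with $x,y\in\mathcal D_n\cap H_n$. Put $w=x+y$. The function $F(i)=S_i(w)$ is concave and nonnegative, and vanishes at $0$ and $n$.

Let $J=\{a+1,\dots,a+N\}$ be one of the intervals, and let $a<i<a+N$. Since $a+1\ge N$ and $n-i\ge N$, concavity gives
$$Nw_{a+1}\le F(a+1)\le2F(i).$$
Symmetrically, $-Nw_{a+N}\le F(a+N-1)\le2F(i)$. Thus $N\operatorname{osc}(w|_J)\le4F(i)$.

Apply Lemma 3 on each interval and glue. The loss vanishes at the last index of each interval, so it is everywhere at most $\delta F(i)$, where
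$$\delta=96/\kappa^2\le\min\{1/8,\ \varepsilon/3\}.$$
The vectors $u',v'$ of Lemma 1 lie in $K$ by Rado's theorem, and a common permutation moves them into $K\cap V$. Their angle is at least $(1-\varepsilon)\theta_{\max}(K)$. By (1), the diagonal matrices with diagonal in $V$ form an $\varepsilon$-faithful subspace. □

### 2.2 Lower bound for the dimension of a faithful subspace

Call $x\in\mathbb R^n$ *odd* if $x_{n+1-i}=-x_i$ for all $i$. We first show that a faithful subspace nearly contains every odd spectrum, after a shift.

**Lemma 4.** *Let $L$ be $\varepsilon$-faithful, $0\le\varepsilon\le1/2$, and let $x\in\mathcal D_n$ be odd with $0<\|x\|\le1$. There is $A\in L$ with $\lambda(A)=e+z$, where*
$$z\prec x,\qquad\|z\|\ge\tan\big((1-\varepsilon)\arctan\|x\|\big),\qquad\|x-z\|\le2\sqrt\varepsilon.$$

**Proof.** Let $K$ be the convex cone generated by the permutations of $e+x$, and put $\alpha=\arctan\|x\|$. Since $e\pm x\in K$, the section $\lambda^{-1}(K)\cap L$ contains two matrices at angle at least $2(1-\varepsilon)\alpha$. One of them forms an angle of at least $(1-\varepsilon)\alpha$ with the identity. After scaling, it has the first two properties.

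The tangent is 2-Lipschitz on $[0,\pi/4]$, so $\|z\|\ge\|x\|-2\varepsilon\alpha\geq(1-2\varepsilon)\|x\|$. By (3), $\langle x,z\rangle\ge\|z\|^2$. Hence $\|x-z\|^2\le\|x\|^2-\|z\|^2\le4\varepsilon$. □

**Lemma 5.** *Let $\kappa\ge1$ be a power of two. There is a set $\mathcal X\subset\mathcal D_n$ of odd vectors, with norms in $[1/2,1]$ and mutual distances at least $1/(12\kappa)$, such that $\log|\mathcal X|\ge h(n,\kappa)/32$.*

**Proof.** Let $M$ be the largest power of two with $M\le\min\{\kappa,n/2\}$, and put $Q=2\kappa/M$. Let $s\ge1$ be the largest integer with $M(4^s-1)/3\le n/2$.

Consider words $\omega=(\omega_{ji})$, with $0\le j<s$ and $0\le i<M$, over the alphabet $\{0,\dots,Q-1\}$. To each word attach the odd vector that begins with runs indexed lexicographically by $(j,i)$, ends with their negatives in reverse order, and vanishes in between. Run $(j,i)$ consists of $4^j$ entries equal to
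$$\frac{2^{-j}}{\sqrt{8sM}}\Big(2-\frac iM-\frac{\omega_{ji}}{2\kappa}\Big).$$
The bracket lies in $(1,2]$ and decreases with $i$. The vector is therefore nonincreasing, with squared norm in $[1/4,1]$. Words differing in at least $sM/8$ places give vectors at squared distance at least $1/(128\kappa^2)$.

A Hamming ball of radius $sM/8$ contains at most $2^{0.55sM}Q^{sM/8}\le Q^{3sM/4}$ words. A greedy choice thus gives a suitably separated set $\mathcal X$ with $\log|\mathcal X|\ge\frac14sM\log Q$.

It remains to check that $h(n,\kappa)\le8sM\log Q$. If $M=\kappa$, then $Q=2$, and the maximality of $s$ gives $1+n/\kappa\le4^{s+1}$. By (2), $h(n,\kappa)\le6sM$. If $M<\kappa$, then $2M\le n<4M$ and $Q\ge4$. By (2) and the symmetry of $h$,
$$h(n,\kappa)\le4M\log\big(3(1+Q/4)\big)\le8M\log Q.\qquad\square$$

**Proof of the remaining assertions of Theorem 1.** Let $L$ be $\varepsilon$-faithful, of dimension $d$. For $\varepsilon>0$, note that $\sqrt\varepsilon\le2/k$.

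i) *The case $k\ge108$.* Apply Lemma 5 with the largest power of two $\kappa\le k/108$. The points of $\mathcal X$ are $9/k$-separated. By Lemma 4 and the Hoffman–Wielandt inequality, $L$ contains $|\mathcal X|$ matrices of norm at most $\sqrt2$ that are $1/k$-separated. Comparing volumes in $L$ gives
$$|\mathcal X|\le(1+2\sqrt2\,k)^d\le k^{2d}.$$
The lower bound follows, since $h(n,k)\le216\,h(n,\kappa)$.

ii) *The case $k<108$.* It suffices to prove $d\ge c\log n$. For each $j\geq0$ with $N_j=256^j\le n/2$, apply Lemma 4 to the odd unit vector in $\mathcal D_n$ having exactly $N_j$ positive entries, all equal. Let $Z_j$ be the traceless part of the resulting matrix. Then $\|Z_j\|\ge\tan(\pi/8)>0.4$, and majorization gives
$$|\langle Z_i,Z_j\rangle|\le\|\lambda(Z_i)\|_1\,\|\lambda(Z_j)\|_\infty\le\sqrt{N_i/N_j}=16^{i-j}\qquad(i<j).$$
As $2/15<0.4^2$, the Gram matrix of the $Z_j$ is strictly diagonally dominant. They are thus linearly independent, and $d\ge1+\lfloor\frac18\log(n/2)\rfloor$.

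iii) *The case $\varepsilon=0$.* For any nonzero $x\in H_n$, repeat the first paragraph of the proof of Lemma 4 with the cone generated by the permutations of $e+x$ and $e-x$. We find $e+z\in\Lambda(L)$, where $\|z\|\ge\|x\|$ and $z$ is a convex combination of permutations of $\pm x$. By strict convexity, $z$ is one of these permutations. So $e+x$ or $e-x$ lies in $\Lambda(L)$. As $x$ is arbitrary, $\Lambda(L)$ has positive measure, and (4) gives $d\ge n$. The inequality $d(n,0)\le n$ is contained in (1). □

**Remark 1.** Suppose that every matrix in an $\varepsilon$-faithful subspace has at most $q$ distinct eigenvalues. This is the case for diagonal matrices that are constant on $q$ fixed blocks. Apply Lemma 4 to the odd unit vector whose entries are in arithmetic progression. Its squared distance from any nonincreasing vector with at most $q$ values is at least $q^{-2}-n^{-2}$. Hence $q\ge(4\varepsilon+n^{-2})^{-1/2}$. For $\varepsilon=n^{-2}$ this bound is $n/\sqrt5$, whereas the optimal dimension is of order $n/\log n$.

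### 2.3 Cost of evaluating the maximal angle

One may hope to do better by exploring the cone adaptively. Consider randomized algorithms that access $\mathcal M$ only through its metric projection $P_{\mathcal M}$, all other computation being free. Let $q(n,\varepsilon)$ be the least worst-case number of projections with which one can estimate $\theta_{\max}(\mathcal M)$ with additive error at most $\varepsilon$, with probability at least $2/3$, for every spectral cone.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that, for $n\ge4$, $0<\varepsilon\le\varepsilon_0$ and $k=\lceil\varepsilon^{-1/2}\rceil$,*
$$\binom{n+k}{k}^{c}\le q(n,\varepsilon)\le\binom{n+k}{k}^{C}.$$
*The upper bound is achieved by a deterministic nonadaptive algorithm.*

**Proof.** *Step 1: The algorithm.* Take an $(\varepsilon/8)$-faithful subspace $L$ from Theorem 1. Its unit sphere has an $(\varepsilon/8)$-net of size at most $(24/\varepsilon)^{\dim L}\le2^{Ch(n,k)}$. Project the net onto $\mathcal M$ and output the largest angle between nonzero projections.

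Since $P_{\mathcal M}$ is nonexpansive, each unit matrix of $\mathcal M\cap L$ is within distance $\varepsilon/8$, hence within angle $\varepsilon/4$, of one of these projections. The error is at most $\pi\varepsilon/8+\varepsilon/2<\varepsilon$.

*Step 2: Many directions.* Let $\mathcal Y$ be a largest $12/k$-separated set of odd unit vectors in $\mathcal D_n$. Apply Lemma 5 with the largest power of two $\kappa\le k/288$. At least a fraction $1/(12\kappa)$ of $\mathcal X$ has norms in one interval of length $1/(24\kappa)$. After normalization these vectors are still $1/(24\kappa)$-separated. Thus $|\mathcal Y|\ge2^{ch(n,k)}/k$.

The arc
$$2^{-1/2}(\cos t,\sin t,0,\dots,0,-\sin t,-\cos t),\qquad0\le t\le\pi/4,$$
shows that also $|\mathcal Y|\ge k/20$. Multiplying the two bounds gives $20|\mathcal Y|^2\ge2^{ch(n,k)}$. If $\varepsilon_0$ is small, then $|\mathcal Y|\ge540$, and so $(|\mathcal Y|/3)^3\ge2^{ch(n,k)}$.

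*Step 3: A hidden bump.* We adapt the argument used for diameters of convex bodies in [3]. The circular cone
$$\mathcal C=\{tI/\sqrt n+Y:\operatorname{trace}Y=0,\ \|Y\|\le t\}$$
is spectral and self-dual, with maximal angle $\pi/2$. Put $a=\tan(\pi/4+2\varepsilon)$. For $\xi\in\mathcal Y$, let $\mathcal C_\xi$ be the closed convex cone generated by $\mathcal C$ and all matrices with spectrum $e+a\xi$. It is spectral, and $\theta_{\max}(\mathcal C_\xi)\ge\pi/2+4\varepsilon$ because $\xi$ is odd.

For a query $A$, write $A-P_{\mathcal C}A=-tI/\sqrt n+Y$, where $Y$ is traceless and $\|Y\|\le t$. If $P_{\mathcal C_\xi}A\ne P_{\mathcal C}A$, this residual is not in the polar cone of $\mathcal C_\xi$. Hence $a\langle Y,X\rangle>t$ for some $X$ with $\lambda(X)=\xi$. Then $Y\neq0$, and since $1/a\ge1-4\varepsilon$,
$$\big\|\lambda(Y)/\|Y\|-\xi\big\|\le\big\|Y/\|Y\|-X\big\|<\sqrt{8\varepsilon}<6/k.$$
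So each query distinguishes $\mathcal C$ from at most one $\mathcal C_\xi$.

For each $\xi$, a correct algorithm run on $\mathcal C$ must make a distinguishing query with probability at least $1/3$. Summing over $\xi$ gives $q(n,\varepsilon)\ge|\mathcal Y|/3$. □

In particular, $q(n,\varepsilon)=n^{\Theta(1/\sqrt\varepsilon)}$ when $\varepsilon$ is small and $n\ge1/\varepsilon$.

## 3 Critical angles and Nash angles of a spectral cone

The maximal angle survives small perturbations of the cone. An intermediate critical angle need not, and we use this to hide one from a given subspace.

### 3.1 Critical pairs in a cone with a symmetric base

Let $B=-B$ be a convex body in $H_n$. Call a nonzero $x\in B$ a *foot* of $B$ if $\langle x,z\rangle\le\|x\|^2$ for all $z\in B$. The following elementary lemma parallels the description of critical pairs of elliptic cones in [8, Theorem 2]. We include a proof for completeness.

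**Lemma 6.** (a) *If $K=\mathbb R_+(e+B)$, then $\Omega(K)=\{2\arctan\|x\|: x\text{ is a foot of }B\}$.*

(b) *In any closed convex cone, a critical angle of at least $\pi/2$ is a Nash angle.*

**Proof.** (a) We have $K^+=\mathbb R_+(e+B^\circ)$, where $B^\circ$ is the polar of $B$ in $H_n$. Let $x$ be a foot, and let $u,v$ be the normalizations of $e+x$ and $e-x$. The two vectors in Definition 1(ii) are positive multiples of $e\mp x/\|x\|^2$, which lie in $K^+$. So the pair is critical.

Conversely, let the normalizations $u,v$ of $e+x$ and $e+y$ form a critical pair, with $x\ne y$ in $B$. Write $x=a+t_1\xi$ and $y=a+t_2\xi$, where $\|\xi\|=1$ and $a\perp\xi$. The nonzero vector $v-\langle u,v\rangle u$ is a positive multiple of $e+p$, for some $p=a+t\xi\in B^\circ$. It is orthogonal to $u$, so $tt_1=-(1+\|a\|^2)$. The inequality $|\langle p,y\rangle|\le1$ becomes
$$\frac{\|a\|^2-1}{\|a\|^2+1}\le\frac{t_2}{t_1}\le1.$$
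By symmetry, the same bounds hold for $t_1/t_2$. Since $t_1\ne t_2$, they force $t_2=-t_1$ and $a=0$. Thus $y=-x$ and $p=-x/\|x\|^2$, so $x$ is a foot.

(b) Let $(u,v)$ be critical with $\langle u,v\rangle\le0$. Every unit vector $z$ of the cone satisfies $\langle v,z\rangle\ge\langle u,v\rangle\langle u,z\rangle\ge\langle u,v\rangle$. The same holds with $u$ and $v$ exchanged. □

### 3.2 Two spectral cones with the same section

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. For every $n\ge3$ and every subspace $L\subset\mathbb S_n$ with $\dim L<n$, there are pointed solid spectral cones $\mathcal M_0,\mathcal M_1$ such that:*

(a) *$\mathcal M_0\cap L=\mathcal M_1\cap L$;*

(b) *some Nash angle of $\mathcal M_1$ differs by at least $\gamma$ from every critical angle of $\mathcal M_0$.*

**Proof.** *Step 1: A family of bodies.* Fix even $C^2$ functions $\phi,\sigma$ on $\mathbb R$ that are nondecreasing on $\mathbb R_+$, vanish on $[0,3/4]$, and equal 1 on $[4/5,\infty)$. We require that
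$$\phi=1/2\ \text{ on }[0.77,0.78],\qquad\sigma'>0\ \text{ on }(3/4,4/5).$$
Fix $\eta\in(0,1/20]$ so small that $t^2-\eta(\phi+\tau\sigma)(t)$ is strictly convex for all $\tau\in[0,1]$. These choices are independent of $n$ and $L$. Define
$$G_\tau(x)=\|x\|^2-\eta\sum_{i=1}^n(\phi+\tau\sigma)(x_i),\qquad B_\tau=\{x\in H_n:G_\tau(x)\le1\}.$$

If $\|x\|^2\le9/8$, at most one term of the sum is nonzero. In particular $G_\tau>1$ on the sphere $\|x\|^2=9/8$, and by convexity $B_\tau$ lies inside this sphere. Each $B_\tau$ is strictly convex, centrally symmetric and permutation invariant, and contains the unit ball of $H_n$. The bodies decrease to $B_0$ as $\tau\downarrow0$.

*Step 2: Their feet.* A boundary point $x$ is a foot exactly when the projection of $\nabla G_\tau(x)$ onto $H_n$ is parallel to $x$.

Let $\tau>0$, and suppose that a foot has $3/4<|x_i|<4/5$ for some $i$. Then $x$ is parallel to the projection onto $H_n$ of the $i$-th coordinate vector. This gives
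$$|x_i|=\|x\|\sqrt{1-1/n}\ge\sqrt{2/3}>4/5,$$
a contradiction. Consequently,
$$\|x\|^2\in\{1,\ 1+\eta+\eta\tau\}\quad\text{for every foot } x \text{ of }B_\tau,\ \tau>0.\tag{6}$$

On the other hand, put $r=\sqrt{1+\eta/2}$ and
$$Z=\{x\in H_n:\|x\|=r,\ 0.77<x_1<0.78\}.$$
Since $n\ge3$, this is a nonempty open piece of a sphere in $H_n$. For $x\in Z$ we have $G_0(x)=1$ and $\nabla G_0(x)=2x$. So $x$ is the unique maximizer of $\langle x,\cdot\rangle$ over $B_0$.

*Step 3: A cut that $L$ does not meet.* The set $\{t(e+sx):t>0,\ 1<s<2,\ x\in Z\}$ is open in $\mathbb R^n$. By (4), both $\Lambda(L)$ and its image under the reflection $te+x\mapsto te-x$, $x\in H_n$, have measure zero. We may therefore choose $s\in(1,2)$ and $\bar x\in Z$ with
$$e+s\bar x\notin\Lambda(L),\qquad e-s\bar x\notin\Lambda(L).$$

The compact caps $\Gamma_\tau=\{z\in B_\tau:\langle\bar x,z\rangle\ge r^2\}$ decrease to $\{\bar x\}$. Since $\Lambda(L)$ is closed, we can fix $\tau>0$ such that both sets $e\pm s\Gamma_\tau$ miss $\Lambda(L)$. Let
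$$B'=\{z\in B_\tau:|\langle\Pi\bar x,z\rangle|\le r^2\ \text{ for all permutation matrices }\Pi\}.$$
Then $B_0\subset B'$, and $\bar x$ is a foot of $B'$. Put
$$K_0=\mathbb R_+(e+sB_\tau),\qquad K_1=\mathbb R_+(e+sB'),\qquad\mathcal M_j=\lambda^{-1}(K_j).$$
These cones are pointed and solid. The set $B_\tau\setminus B'$ is covered by the permutations of $\pm\Gamma_\tau$. Hence $K_0$ and $K_1$ have the same intersection with $\Lambda(L)$, which proves (a).

*Step 4: The angles.* By (1) and Lemma 6, $2\arctan(s\sqrt{1+\eta/2})$ is a critical angle of $\mathcal M_1$. It exceeds $\pi/2$, so it is a Nash angle. By (1), Lemma 6 and (6), the critical angles of $\mathcal M_0$ are among
$$0,\qquad2\arctan s,\qquad2\arctan\big(s\sqrt{1+\eta+\eta\tau}\big).$$
Since $1<s<2$, the distance from the Nash angle to these three numbers is bounded below by a positive number depending only on $\eta$. □

**Corollary 1.** *Let $n\ge3$ and $\dim L<n$. Any rule that estimates $\Omega(\mathcal M)$ from $\mathcal M\cap L$ errs by at least $\gamma/2$, in the Hausdorff distance, on some spectral cone. The same is true for the set of Nash angles.*

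**Proof.** The rule gives the same answer for the two cones of Theorem 3, while the true sets are at distance at least $\gamma$. □
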